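# Coordinatewise Step-Size Adaptivity in Metropolized Langevin Samplers, at a Cost Set by Averaged Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact samplers that adapt a leapfrog step size locally need the forward and reverse trajectories to choose nearly the same steps. We remove this requirement for kinetic Langevin trajectories. A Metropolis test on path space makes any nonanticipating step-size controller exact, at the price of running it twice, and each coordinate may have its own steps. Our main result is a complexity bound for one such controller. Suppose that the potential is $C^4$ and that a local frequency bound $\lambda_i(\theta)$ can be evaluated for each coordinate. Suppose also that the target $\pi$ has Poincaré constant $C_P$ and is log-concave, or satisfies a weaker lower curvature bound. From a warm start, the sampler then reaches total variation error $\varepsilon$ and, with high constant probability, evaluates $\widetilde O\big((d+\sqrt{C_P}\sum_i\|\lambda_i\|_{L^{8/7}(\pi)})^{4/3}\big)$ partial derivatives. The dependence on $1/\varepsilon$ is polylogarithmic, and no global smoothness constant appears. On a product horseshoe posterior in dimension $d$, a warm-started run costs $d^{4/3+o(1)}$ partial derivatives. A single transition of step-size-adaptive NUTS with a fixed coarse step costs at least order $d^2$ there.

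## 1 Introduction

The step size of Hamiltonian Monte Carlo (HMC) and of the no-U-turn sampler (NUTS) [17] is limited in two ways. In stiff regions, such as the neck of Neal's funnel [19], it must resolve the fastest local oscillation. In high dimension it must keep an error summed over all coordinates bounded, which leads to the $d^{-1/4}$ law [2].

Bou-Rabee, Carpenter, Kleppe and Marsden [7] address both limits using Gibbs self-tuning (GIST) [8]. They halve the step size until the energy error along an orbit is small, and then repeat the search from the proposed state. The proposal survives if the two searches nearly agree, a property they call near initial point symmetry. Similar reverse checks appear in autoMALA [3] and WALNUTS [6]. Tran, Kleppe and Bou-Rabee [22] make these checks fail less often, and remark that it is unclear how to Metropolize a conventional step-size controller. Adaptive Langevin schemes such as [18] omit the correction and are biased.

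Two questions remain. The first is whether adaptivity can provably replace worst-case curvature by averaged curvature in the cost of sampling. Recent high-accuracy bounds for Langevin-type samplers, such as [5, 11], are stated in terms of global smoothness constants, and these are infinite for hierarchical models.

The second is what to do when stiffness and high dimension occur together. A shrinkage prior gives each parameter its own funnel, so at any moment some parameter is deep in its neck. A common step size is then always tiny. One would like a separate step size for each coordinate, but a reverse check would have to reproduce all of them at once.

This paper gives a sampler that answers both questions. We add a weak Langevin thermostat and apply the Metropolis test to the continuous path. Different time grids then give mutually absolutely continuous path laws, so the forward and reverse grids need not agree. The acceptance probability is controlled by accuracy alone (Theorems 1 and 2).

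We use this freedom to build a controller that treats coordinates asynchronously, extrapolates from past forces, and tightens its tolerance as it runs. Our main result, Theorem 3, applies to any $C^4$ potential with evaluable local frequency bounds, provided that the undiscretized chain has a spectral gap and a moment condition holds. From a warm start, the sampler mixes at the rate given by that gap, up to a constant. Up to logarithms, a trajectory costs $K^{4/3}$ partial derivatives, where $K$ counts the local oscillations of all coordinates along it. Corollary 4 supplies a dimension-free gap for log-concave targets and for a wider class.

Here is the comparison on a product of $d/2$ horseshoe funnels (Theorems 5 and 6).

| Sampler | Partial derivatives evaluated |
|---|---|
| Step-size-adaptive NUTS [7], fixed coarse step, one stationary transition | at least order $d^2$ |
| This paper, whole run from a warm start | $d^{4/3+o(1)}$ |

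Several ingredients are known. Accepting a stochastic trajectory by comparing it with its time reversal is the basis of [20], and of Metropolis adjusted Langevin trajectories [21], on fixed grids. The closest precedent is due to Chevallier, Power and Sutton [12], who Metropolize piecewise deterministic processes on path space with locally adaptive steps. Theorem 1 is the counterpart for diffusions. Girsanov weights are used for rejection sampling in [11]. Multirate multistep methods [16] and Brownian bridge refinement [15] are classical. An unadjusted coordinatewise Langevin method with global smoothness constants is analyzed in [13]. To our knowledge, the averaged complexity bound and the separation above are new.

The results have limits. Exactness needs no information about the target, but the cost bound needs the frequency bounds and a warm start. Counting partial derivatives is appropriate when one of them costs about $1/d$ of a gradient. On homogeneous product targets our bound amounts to $d^{1/3}$ gradients, which is worse than leapfrog's $d^{1/4}$. For the no-U-turn variant we prove reversibility only.

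Section 2 recalls Langevin trajectories, and Section 3 makes an arbitrary controller exact. Section 4 presents the coordinatewise controller and the main theorem. Section 5 treats the many-funnel target. The proofs are in Appendix A.

## 2 Short overview of Langevin trajectories

Let $\pi(d\theta)=e^{-U(\theta)}d\theta$ be a probability measure on $\mathbb R^d$ with $U\in C^2$. The algorithms need $U$ only up to an additive constant. Let $\mu=\pi\otimes\mathrm{normal}(0,I_d)$. Fix a time horizon $T>0$ and set the friction to $\gamma=1/T$. For a force $F_t$, consider

$$
d\theta_t=\rho_t\,dt,\qquad d\rho_t=(F_t-\gamma\rho_t)\,dt+\sqrt{2\gamma}\,dW_t. \tag{1}
$$

A *path* of duration $\tau$ is a continuous function $z_t=(\theta_t,\rho_t)$ on $[0,\tau]$ with $\dot\theta=\rho$. Its *reversal* is the path

$$
z^*_t=(\theta_{\tau-t},-\rho_{\tau-t}).
$$

The choice $F_t=-\nabla U(\theta_t)$ gives the kinetic Langevin diffusion. We write $\mathbb P$ and $\mathbb E$ for its law and expectation when it starts from $\mu$. It is nonexplosive, stationary and invariant under reversal (Lemma 7).

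The *ideal chain* draws $\rho_0\sim\mathrm{normal}(0,I_d)$ and an independent $\tau\sim\mathrm{uniform}(0,T)$, and moves from $\theta_0$ to $\theta_\tau$ along this diffusion. Its Dirichlet form is

$$
\mathcal D_0(f)=\tfrac12\,\mathbb E\big(f(\theta_\tau)-f(\theta_0)\big)^2 .
$$

It has *spectral gap at least $\Gamma$* if $\mathcal D_0(f)\ge\Gamma\operatorname{Var}_\pi f$ for all $f\in L^2(\pi)$. A law is *$M$-warm* if its density relative to $\pi$ is at most $M$.

## 3 An arbitrary controller as a GIST sampler

A *controller* builds a force $F$ along a path as follows. Each coordinate $i$ has its own *renewal times*, the first of which is $0$. At a renewal time $s$, the controller chooses a step size $h>0$ and a polynomial. Both may be any measurable functions of the path on $[0,s]$. The component $F_i$ equals that polynomial on $[s,s+h)$, and the next renewal of coordinate $i$ is at $s+h$. We require a deterministic bound on the number of renewals in $[0,T]$, which a minimum step size guarantees.

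A controller may be discontinuous, use its whole history, and take deterministic trial steps to estimate errors. It may not withdraw a step after seeing the noise on that step. A common step size for all coordinates is a special case.

For a path $z$ of duration $\tau$, let $F$ be the force that the controller produces along $z$, and define

$$
L(z)=\exp\Big(\frac1{2\gamma}\int_0^\tau F_t\cdot(d\rho_t+\gamma\rho_t\,dt)-\frac1{4\gamma}\int_0^\tau|F_t|^2dt\Big). \tag{2}
$$

Since $F$ has bounded variation, the integrals are defined for every path. In particular, $L(z^*)$ is obtained by running the same controller along $z^*$, where it chooses its own grids.

**Algorithm 1.** `path-transition`$(\theta)$

1. Draw $\rho\sim\mathrm{normal}(0,I_d)$ and $\tau\sim\mathrm{uniform}(0,T)$.
2. Let $z$ solve (1) on $[0,\tau]$ from $(\theta,\rho)$, with the controller's force.
3. Run the controller along $z^*$.
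4. Return $\theta_\tau$ with probability $1\wedge\dfrac{e^{-U(\theta_\tau)}L(z^*)}{e^{-U(\theta)}L(z)}$. Otherwise return $\theta$.

In GIST terms, the auxiliary variable is the path and the involution is $z\mapsto z^*$. The step sizes are not auxiliary variables, so the involution does not have to preserve them.

There is also a no-U-turn variant. Fix a coarse step $h\le T$. Let $\sigma_k$ be the segment of path joining the coarse states $(\theta_{kh},\rho_{kh})$ and $(\theta_{(k+1)h},\rho_{(k+1)h})$. For $k\ge0$, generate $\sigma_k$ from its left end by (1), restarting the controller. For $k<0$, generate $\sigma_k^*$ in the same way from the right end with the momentum flipped. Apply the orbit selection of [7, Section 3] to the coarse states to get an orbit $[a:b]$. Return $\theta_{jh}$, where $j\in[a:b]$ is drawn with probability proportional to

$$
w_j=e^{-U(\theta_{jh})}\prod_{j\le k<b}L(\sigma_k)\prod_{a\le k<j}L(\sigma_k^*). \tag{3}
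$$

**Theorem 1.** *For every controller, Algorithm 1 and its no-U-turn variant are reversible with respect to $\pi$.*

*Remark 1 (implementation).* Suppose that the polynomials have degree at most $r$ and that the controller reads finitely many values $\theta_j(t)$ and $\rho_j(t)$. Then the algorithm can be run exactly with finitely many Gaussian draws.

Let $Y_j$ consist of $\rho_j$, $\theta_j$ and the first $r$ iterated time integrals of $\theta_j$. While $F_j$ is a given polynomial, $Y_j$ is a Gauss–Markov process of dimension $r+2$. In the forward pass, sample and record $Y_j$ whenever it is read, whenever $F_j$ is renewed, and at time $\tau$. Integration by parts shows that $L(z)$ is a function of this record.

By Lemma 7, $L$ is the density of the proposal relative to the process with $F=0$. Hence, given the record, the rest of the path consists of independent bridges of that process. The reverse pass draws the values it needs from these bridges, one at a time. Each draw takes $O_r(1)$ arithmetic operations.

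## 4 Locally adaptive step-size selection, coordinate by coordinate

### 4.1 Accuracy in place of initial point symmetry

Run the controller along the exact stationary diffusion and define its error

$$
\mathcal E=\frac1{2\gamma}\int_0^T|F_t+\nabla U(\theta_t)|^2dt .
$$

This is a sum over coordinates and steps, and it involves no propagation of errors. Let $\mathcal D$ be the Dirichlet form of Algorithm 1, and let $\mathbb Q$ be the law of its proposed path when $\theta_0\sim\pi$.

**Theorem 2.** *Fix a controller and $\eta\in(0,1]$, and put $\beta=\mathbb P(\mathcal E>\eta)+2e^{-1/(8\eta)}$.*

*(a) The mean acceptance probability in stationarity is at least $1-\sqrt{\mathbb E\mathcal E}$.*

*(b) Every bounded $f$ satisfies $\mathcal D(f)\ge e^{-1}\big(\mathcal D_0(f)-\beta\,(\sup f-\inf f)^2\big)$.*

*(c) For each duration $\tau\le T$, every measurable set $A$ of paths satisfies $\mathbb Q(A)\le e\,(\mathbb P(A)+\beta)$.*

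### 4.2 Local frequencies

From now on $U\in C^4$, and subscripts on $U$ denote partial derivatives. Functions $\lambda_1,\dots,\lambda_d:\mathbb R^d\to[1/T,\infty)$ are *frequency bounds* if

$$
|1/\lambda_i(\theta)-1/\lambda_i(\theta')|\le|\theta-\theta'|_\infty \tag{4}
$$

and, at every point,

$$
\begin{gathered}
|U_i|\le\lambda_i,\qquad \sum_j|U_{ij}|\le\lambda_i^2,\qquad \sum_{j,k}|U_{ijk}|\le\lambda_i^3,\\
\sum_{j,k,l}|U_{ijkl}|+\sum_{j,k}|U_{ijk}U_k|+\sum_{j,k}|U_{ij}U_{jk}|\le\lambda_i^4 .
\end{gathered} \tag{5}
$$

Every $C^4$ potential has frequency bounds. If $\tilde\lambda_i\ge1/T$ is the smallest function satisfying (5), one can take $1/\lambda_i(\theta)=\inf_{\theta'}\{1/\tilde\lambda_i(\theta')+|\theta-\theta'|_\infty\}$. Our assumption is that some choice can be evaluated. For $U=\frac12\sum_i\nu_i^2\theta_i^2$ with $\nu_i\ge1/T$, one choice is $\lambda_i=\nu_i(1+\nu_i|\theta_i|)$.

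We count the oscillations along the stationary diffusion by

$$
K=\sum_{i=1}^dK_i,\qquad K_i=\Big(\frac1T\int_0^T\big(T\lambda_i(\theta_t)\big)^{8/7}dt\Big)^{7/8}.
$$

Clearly $K\ge d$. By Jensen's inequality and stationarity,

$$
\mathbb EK\le T\sum_i\|\lambda_i\|_{L^{8/7}(\pi)} . \tag{6}
$$

### 4.3 The controller and its cost

The controller has an accuracy parameter $\ell\ge1$. Its minimum step is $\delta=Te^{-\ell}$, and its preferred step is

$$
s(\lambda,m)=\frac T\ell\,\min\big\{(T\lambda)^{-1}m^{-1/4},\ (T\lambda)^{-8/7}m^{-1/7}\big\}.
$$

Here $m=1,2,\dots$ numbers the renewals of all coordinates in chronological order, with ties broken by the coordinate index. For one coordinate, write $0=t_0<t_1<\cdots$ for its renewal times and $h_n=t_{n+1}-t_n$.

**Algorithm 2.** `renew`: the $m$th renewal overall, of coordinate $i$ at time $t_n$.

1. Evaluate $g_n=-U_i(\theta_{t_n})$ and $\lambda=\lambda_i(\theta_{t_n})$.
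2. If $n\le1$, set $h_n=\delta$ and $F_i=g_n$.
3. If $n\ge2$, set $h_n=\max\{\delta,\min\{2h_{n-1},s(\lambda,m)\}\}$. Let $F_i$ be the quadratic through $(t_{n-2},g_{n-2})$, $(t_{n-1},g_{n-1})$ and $(t_n,g_n)$.

The $m$th renewal receives an error budget proportional to $1/m$. These budgets have a logarithmic sum, so the controller need not know in advance how stiff the trajectory will be. The rule is far from time-symmetric, and Theorem 1 permits that.

**Theorem 3 (main theorem).** *Let $U\in C^4$ have frequency bounds $\lambda_i$. Suppose that the ideal chain has spectral gap at least $\Gamma\in(0,1]$, and that $\mathbb EK^p\le\mathcal K^p$ for some $p\in(0,1]$ and $\mathcal K<\infty$. Given $M\ge1$ and $\varepsilon\in(0,\frac12)$, set*

$$
\ell=\frac Cp\log\frac{2\mathcal KM}{\Gamma\varepsilon},\qquad n=\Big\lceil\frac{12}\Gamma\log\frac M\varepsilon\Big\rceil,
$$

*where $C$ is a sufficiently large absolute constant. Run Algorithm 1 with the controller of Algorithm 2 from an $M$-warm law, skipping each transition with probability $\frac12$.*

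*After $n$ transitions the law of the chain is within $\varepsilon$ of $\pi$ in total variation. For every $\alpha\in(0,1)$, with probability at least $1-\alpha-\varepsilon$, the total number of renewals in all forward and reverse passes is at most*

$$
2\,\ell^3\,(6Mn/\alpha)^{4/(3p)}\,\mathcal K^{4/3}.
$$

*Each renewal evaluates one partial derivative and one frequency bound. Each transition also evaluates $U$ at its endpoints.*

By (6), one can take $p=1$ and $\mathcal K=T\sum_i\|\lambda_i\|_{L^{8/7}(\pi)}$. Values $p<1$ cover targets whose local frequency has infinite mean.

*Remark 2 (the exponent $4/3$).* No controller with $\mathbb E\mathcal E\le1$ can lower this exponent. Take $T=1$ and $U=\frac12\sum_i\nu_i^2\theta_i^2$ with $\nu_i\ge1$, and put $S=\sum_i\nu_i$. Given the past at a renewal, the variance of $\theta_i$ a time $u\le1$ later is

$$
2\int_0^ue^{-r}\,\frac{\sin^2(\bar\nu_ir)}{\bar\nu_i^2}\,dr\ \ge\ c\min\{u^3,u/\nu_i^2\},\qquad \bar\nu_i^2=\nu_i^2-\tfrac14 .
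$$

A step of length $h$, truncated at time $1$, therefore contributes at least $c\,\psi(\nu_ih)$ to the conditional mean of $\mathcal E$. Here $\psi(x)=x^4/(1+x)^2$ is convex, and the numbers $\nu_ih$ sum to $S$. If the expected number of renewals is $\bar N$, Jensen's inequality gives $\mathbb E\mathcal E\ge c\bar N\psi(S/\bar N)$. For large $S$ this forces $\bar N\ge cS^{4/3}$. This is a limit of the accuracy criterion, and not a lower bound for all samplers.

### 4.4 A class of targets with a dimension-free gap

Consider the following conditions, with $0\le\kappa<1$ and $b\ge0$, for all smooth compactly supported functions $u$ and vector fields $Y$:

$$
\operatorname{Var}_\pi u\le C_P\int|\nabla u|^2d\pi,\qquad
\int Y\cdot\nabla^2U\,Y\,d\pi\ge-\kappa\int|\nabla Y|_F^2\,d\pi-b\int|Y|^2d\pi . \tag{7}
$$

Every log-concave target satisfies (7) with $\kappa=b=0$ and a finite $C_P$ [4]. The second condition allows a Hessian that is unbounded below, as it is in a funnel.

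**Corollary 4.** *Let $U\in C^4$ satisfy (7), and let $T\ge4\sqrt{C_P}$. Then the ideal chain has spectral gap at least*

$$
\Gamma=\frac1{8(1+2B)},\qquad B=\frac{1+bC_P}{1-\kappa},
$$

*which is $1/24$ for log-concave targets. Consequently, for $T=4\sqrt{C_P}$, frequency bounds in $L^{8/7}(\pi)$, and fixed $B$, $M$ and $\alpha$, the number of renewals in Theorem 3 is*

$$
\widetilde O\Big(\Big(\sqrt{C_P}\sum_i\|\lambda_i\|_{L^{8/7}(\pi)}\Big)^{4/3}\Big).
$$

Here $\widetilde O$ hides powers of the logarithms of its argument and of $1/\varepsilon$.

## 5 Many funnels

### 5.1 Target distribution

Fix $a>0$. Let a scale $\varsigma>0$ have prior density proportional to $\varsigma^{a-1}(1+\varsigma^2)^{-(a+1)/2}$. Given $\varsigma$, let $x$ be centered normal with standard deviation $\varsigma$. Suppose that $x$ is observed with standard normal noise and that the observation is $0$. The case $a=1$ is the horseshoe prior [10]. In the variables $\omega=\log\varsigma^2$ and $x$, the posterior potential is

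$$
\Psi(\omega,x)=\Psi_0(\omega)+\tfrac12(1+e^{-\omega})x^2,\qquad
\Psi_0(\omega)=\tfrac{1-a}2\,\omega+\tfrac{1+a}2\log(1+e^\omega).
$$

For even $d$, our target consists of $d/2$ such blocks:

$$
U(\theta)=\sum_{k=1}^{d/2}\Psi(\omega_k,x_k)+\text{const}. \tag{8}
$$

Like the funnel and the standard normal in [7], this target can be sampled directly, and it serves as a test of general-purpose methods. A partial derivative costs $O(1)$ operations, and a gradient consists of $d$ of them.

### 5.2 Pathology with a common step size

The step-size search of [7] tries the fine steps $2^{-k}h$ in turn, where $h$ is the coarse step. It stops at the first one for which the range of $H=U+\frac12|\rho|^2$ over the fine points of the orbit is at most $\log(1/a_{\min})$. When at least two doublings are allowed, those points include the initial state and one of its two leapfrog neighbors.

**Theorem 5.** *For the target (8), let $(\theta,\rho)\sim\mu$, $h\le1$ and $u\ge1$, and allow at least two doublings. With probability at least $1-Ce^{-cu^a}$, the search of [7] rejects every fine step size that is at least $u\,d^{-1/a}$. On that event one transition evaluates at least $h\,d^{1+1/a}/u$ partial derivatives. The constants $c,C>0$ depend only on $a$ and $a_{\min}$.*

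### 5.3 Results with coordinatewise adaptation

**Theorem 6.** *For the target (8), let $p\in(0,1]$ with $p<a$. The hypotheses of Theorem 3 hold with $T$ and $\Gamma$ depending only on $a$, with frequency bounds that take $O(1)$ operations to evaluate, and with $\mathcal K=C_{a,p}\,d^{1/p}$. For fixed $M$ and $\alpha$, the whole run in Theorem 3 therefore uses $\widetilde O(d^{4/(3p)})$ partial derivatives, with probability at least $1-\alpha-\varepsilon$.*

The exponent can be taken arbitrarily close to $\frac43\max\{1,1/a\}$. This is smaller than the exponent $1+1/a$ of Theorem 5 whenever $\frac13<a<3$. For the horseshoe the two exponents are $4/3$ and $2$.

## Appendix A: Proofs

### A.1 Notation

For a fixed duration, let $R_{z_0}$ be the law of (1) with $F=0$, started from $z_0$. Define the $\sigma$-finite measure

$$
\mathbf R=\int d\theta\;\mathrm{normal}(d\rho\mid0,I_d)\;R_{(\theta,\rho)} .
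$$

Put $G_t=-\nabla U(\theta_t)$, which is continuously differentiable in $t$. Let $L_0$ be given by (2) with $G$ in place of $F$, and set

$$
q(z)=e^{-U(\theta_0)}L(z),\qquad q_0(z)=e^{-U(\theta_0)}L_0(z).
$$

Let $N$ be the number of renewals of Algorithm 2 along a path of duration $T$. Its run along a shorter initial part of that path is an initial part of the same run. The norm $\|\cdot\|$ is that of $L^2(\pi)$ or $L^2(\mu)$. Constants $c,C$ are absolute, except in Section A.6.

### A.2 Proof of Theorem 3

We use Theorem 2, proved in Section A.3, and Lemma 8, proved in Section A.4.

Since $d\le\mathcal K$, the hypotheses of Lemma 8 hold when the constant in $\ell$ is large. That lemma gives an event on which $\mathcal E\le1/(8\ell)$ and $N\le\ell^3K^{4/3}$. Apply Theorem 2 with $\eta=1/(8\ell)$. By Markov's inequality, both $\beta$ and the probability that this event fails are at most

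$$
\beta_0=4e^{-\ell}+\mathcal K^pe^{-p\ell/40}.
$$

When the constant in $\ell$ is large, $\beta_0M^2/\Gamma\le\varepsilon^2$ and $9Mn\beta_0\le\varepsilon$.

**Step 1: mixing.** Let $1+f_k$ be the density of the chain relative to $\pi$ after $k$ transitions. By Theorem 1, the lazy transition operator $\bar P$ is self-adjoint with spectrum in $[0,1]$, and $f_{k+1}=\bar Pf_k$. In particular $0\le1+f_k\le M$. By Theorem 2(b),

$$
\|f_{k+1}\|^2\le\langle f_k,\bar Pf_k\rangle=\|f_k\|^2-\tfrac12\mathcal D(f_k)
\le\Big(1-\frac\Gamma{2e}\Big)\|f_k\|^2+\frac{\beta_0M^2}{2e}.
$$

Since $\|f_0\|^2\le M$, we get $\|f_n\|^2\le Me^{-n\Gamma/(2e)}+\beta_0M^2/\Gamma\le2\varepsilon^2$. The total variation distance is at most $\frac12\|f_n\|\le\varepsilon$.

**Step 2: cost.** Let $N_k$ be the number of renewals in transition $k$, counting both passes. If $N_k>2x$, then one of the passes has more than $x$ renewals. Under $\mathbb P$ the two passes have the same law, by Lemma 7. Warmness and Theorem 2(c) therefore give

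$$
\Pr(N_k>2x)\le6M\,\mathbb P(\ell^3K^{4/3}>x)+9M\beta_0 .
$$

Put $X_k=(N_k/2)^{3p/4}$. Integrating this tail bound gives, for every $y>0$,

$$
\mathrm E[X_k\wedge y]\le6M\ell^{9p/4}\mathcal K^p+9M\beta_0\,y .
$$

Choose $y=6Mn\,\ell^{9p/4}\mathcal K^p/\alpha$. If $\sum_kX_k>y$, then $\sum_k(X_k\wedge y)\ge y$. By Markov's inequality this has probability at most $\alpha+9Mn\beta_0\le\alpha+\varepsilon$. Otherwise, since $4/(3p)\ge1$,

$$
\sum_kN_k\le2\Big(\sum_kX_k\Big)^{4/(3p)}\le2y^{4/(3p)},
$$

which is the stated bound. ∎

### A.3 Proofs of reversibility and of the comparison

**Lemma 7.** *Fix a duration $\tau$.*

*(a) The measure $\mathbf R$ is invariant under reversal.*

*(b) The controlled solution of (1) from $z_0$ has law $L\,R_{z_0}$. Hence $\mathbb Q=q\,\mathbf R$.*

*(c) We have $q_0(z^*)=q_0(z)$. The Langevin diffusion started from $\mu$ is nonexplosive and stationary, and $\mathbb P=q_0\mathbf R$.*

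*Proof.* (a) Under $\mathbf R$, the momentum is a stationary Ornstein–Uhlenbeck process. Its law is unchanged by reversing time and sign. Given the momentum path, $\theta_\tau$ is a translate of $\theta_0$, and translations preserve Lebesgue measure.

(b) Merge the renewal times of all coordinates. This gives a bounded number of intervals. The length of each interval and the force on it are determined at its left end. Apply the Cameron–Martin formula conditionally on each interval in turn.

(c) Since $\int_0^\tau G\cdot\rho\,dt=U(\theta_0)-U(\theta_\tau)$,

$$
\log q_0=-\tfrac12\big(U(\theta_0)+U(\theta_\tau)\big)+\frac1{2\gamma}\int_0^\tau G\cdot d\rho-\frac1{4\gamma}\int_0^\tau|G|^2dt .
$$

Each term is invariant under reversal. For the middle one, this holds because it is a Riemann–Stieltjes integral.

Apply Girsanov's theorem up to the exit time from a ball, and let the radius grow. This shows that $q_0\mathbf R$ is the law of the diffusion restricted to $\{t_\infty>\tau\}$, where $t_\infty$ is the explosion time. By reversal, the law of $z_\tau$ on this event is dominated by $\mu$, for every $\tau$.

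It follows that $\int_0^{t\wedge t_\infty}|\rho_s|\,ds$ has finite mean for every $t$. If $t_\infty$ were finite, then $\theta$, and hence $\nabla U(\theta)$ and $\rho$, would almost surely stay bounded up to $t_\infty$. So $t_\infty=\infty$ almost surely. Reversal now gives $z_\tau\sim\mu$. ∎

*Proof of Theorem 1.* Fix $\tau$. By Lemma 7(b), the stationary probability of an accepted move from a set $A$ to a set $A'$ is

$$
\int\mathbb 1_A(\theta_0)\,\mathbb 1_{A'}(\theta_\tau)\,\min\{q(z),q(z^*)\}\,\mathbf R(dz). \tag{9}
$$

By Lemma 7(a), this is symmetric in $A$ and $A'$. Rejections also contribute symmetrically.

For the no-U-turn variant, fix the orbit size $2^m$ and relabel the orbit as $[0:2^m-1]$. The measure $\mathbf R$ is stationary, Markov and invariant under reversal. It can therefore be generated from the state at any label $j$, by running independent free paths forward and backward. Hence, in stationarity, the starting label $j$ and the path over the orbit have joint density $2^{-m}w_j(z)\chi(z)$ relative to $\mathbf R$.

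Here $2^{-m}$ is the probability of the unique sequence of doubling directions that leads from $j$ to this orbit. The factor $\chi(z)$ is the indicator that no proper dyadic sub-block has a U-turn, multiplied by the probability that doubling stops at the orbit. That probability depends only on the depth limit, on the U-turn test for the whole orbit, and on an extension generated from one of its ends. So $\chi$ does not depend on $j$.

The starting label $j$, the selected label $j'$ and the path thus have density $2^{-m}\chi\,w_jw_{j'}/\sum_kw_k$. This is symmetric in $j$ and $j'$. ∎

*Proof of Theorem 2.* Let $D_t$ be the ratio $L/L_0$ for the path up to time $t$. By Lemma 7, it is the density of $\mathbb Q$ relative to $\mathbb P$ up to time $t$, and so it is a continuous $\mathbb P$-martingale. Substituting $d\rho+\gamma\rho\,dt=G\,dt+\sqrt{2\gamma}\,dW$ in (2) gives

$$
\log D_t=Z_t-\tfrac12\langle Z\rangle_t,\qquad
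Z_t=\frac1{\sqrt{2\gamma}}\int_0^t(F-G)\cdot dW,\qquad \langle Z\rangle_T=\mathcal E .
$$

Write $D=D_\tau(z)$ and $D^*=D_\tau(z^*)$. They have the same law under $\mathbb P$. Since $q_0$ is invariant under reversal, the measure of accepted paths in (9) is $\min\{D,D^*\}\,\mathbb P$.

(a) We may assume $\mathbb E\mathcal E<\infty$. Since $\min\{D,D^*\}\ge(D\wedge1)+(D^*\wedge1)-1$, the mean acceptance probability is at least $1-2\,\mathrm{TV}(\mathbb P,\mathbb Q)$. Also $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac12\mathbb E\mathcal E$. Pinsker's inequality gives the claim.

(b) The exponential martingale inequality gives $\mathbb P(\sup_t|Z_t|\ge\frac12,\ \mathcal E\le\eta)\le2e^{-1/(8\eta)}$. Therefore

$$
\mathbb P\Big(\sup_{t\le T}|\log D_t|\ge1\Big)\le\beta . \tag{10}
$$

So $\min\{D,D^*\}\ge e^{-1}$ outside an event of probability at most $2\beta$. Insert this in

$$
\mathcal D(f)=\tfrac12\mathbb E\big[\min\{D,D^*\}\,(f(\theta_\tau)-f(\theta_0))^2\big].
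$$

(c) Let $t_e$ be the first time at which $D_t=e$. Optional stopping and (10) give $\mathbb Q(t_e\le\tau)=e\,\mathbb P(t_e\le\tau)\le e\beta$. On $\{t_e>\tau\}$ we have $D\le e$. ∎

### A.4 Lemmas related to the controller

**Lemma 8.** *There is an absolute constant $\ell_0$ with the following property. If $\ell\ge\ell_0$ and $d\le e^{\ell/2}$, then outside an event of $\mathbb P$-probability at most $2e^{-\ell}+\mathbb P(K>e^{\ell/40})$, Algorithm 2 satisfies*

$$
\mathcal E\le\frac1{8\ell}\qquad\text{and}\qquad N\le\ell^3K^{4/3}.
$$

Divide time and position by $T$, and multiply each $\lambda_i$ by $T$. This preserves (4), (5), $K$, $\mathcal E$ and the controller. So we assume $T=\gamma=1$ throughout this section, and $\delta=e^{-\ell}$. Put

$$
V=25\sqrt\ell,\qquad \xi_t=-\int_0^t\rho_s\,ds+\sqrt2\,W_t,
$$

so that $d\rho=-\nabla U\,dt+d\xi$.

*Proof of Lemma 8.* Work on the event of Lemma 9 below. There are at most $d(e^\ell+1)\le e^{2\ell}$ renewals, and every $\lambda_i$ is at most $e^{\ell/4}$ along the path. Hence each preferred step satisfies $s(\lambda,m)\ge\ell^{-1}e^{-3\ell/4}\ge\delta$. Every step is therefore at most its preferred value, and at most twice the preceding step of the same coordinate.

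**Step 1: the error.** Consider step $n\ge2$ of coordinate $i$. Let $\lambda$, $m$ and $s=s(\lambda,m)$ be the values at its earlier renewal $t_{n-2}$. The interval $I=[t_{n-2},t_{n+1}]\cap[0,1]$ has length at most $7s$. Since $\lambda Vs\le25/\sqrt\ell$, condition (4) gives $\lambda_i(\theta_t)\le2\lambda$ on $I$.

Apply Lemma 10 with $\Lambda=2\lambda$ and $w=V\sqrt{7s}$. It shows that $G_i$ is uniformly within

$$
C\big(\lambda^2Vs^{3/2}+\lambda^4V^3s^3\big) \tag{11}
$$

of a quadratic on $I$. The middle term of that lemma has been absorbed using $\lambda Vs\le1$.

We have $h_{n-1}\le2h_{n-2}$ and $h_n\le2h_{n-1}$. On $[t_n,t_{n+1}]$, the Lagrange basis polynomials for the nodes $t_{n-2},t_{n-1},t_n$ are therefore bounded in absolute value by $8$, $14$ and $9$. Interpolation reproduces quadratics, so $|F_i-G_i|$ is at most $32$ times (11) on this step. The step has length at most $4s$, so it contributes to $\mathcal E$ at most

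$$
C\big(\lambda^4V^2s^4+\lambda^8V^6s^7\big)\le\frac{C(V^2\ell^{-4}+V^6\ell^{-7})}m\le\frac C{\ell^3m}.
$$

Each $m$ is used in this way at most once, and $m\le e^{2\ell}$. These steps therefore contribute at most $C\ell^{-2}$ in total.

On the first two steps of each coordinate we use $|\dot G_i|\le Ve^{\ell/2}$. They contribute at most $d\,\delta^3V^2e^{\ell}\le V^2e^{-3\ell/2}$ in total. Thus $\mathcal E\le1/(8\ell)$ for large $\ell_0$.

**Step 2: the count.** Call a step with $n\ge2$ *full* if $h_n=s(\lambda,m)$, where $\lambda$ and $m$ now refer to $t_n$. Every other step with $n\ge2$ doubles its predecessor. All steps lie in $[\delta,1]$, so at most $2\ell$ doublings can occur in a row. Hence

$$
N\le2d+(2\ell+1)(N_{\rm full}+d).
$$

On a full step contained in $[0,1]$, condition (4) gives $\lambda_i(\theta_t)\ge\lambda/2$. Since $m\le N$,

$$
1=\frac{h_n}{s(\lambda,m)}\le3\ell\int_{t_n}^{t_{n+1}}\Big(\lambda_i(\theta_t)N^{1/4}+\lambda_i(\theta_t)^{8/7}N^{1/7}\Big)dt .
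$$

At most $d$ steps extend beyond time $1$. Sum over the remaining full steps, using $\int_0^1\lambda_i\,dt\le K_i$, $\sum_iK_i^{8/7}\le K^{8/7}$ and $d\le K$. This gives

$$
N\le C\ell^2\big(KN^{1/4}+K^{8/7}N^{1/7}\big).
$$

Whichever term is larger, $N\le C\ell^{8/3}K^{4/3}$. This is at most $\ell^3K^{4/3}$ for large $\ell_0$. ∎

**Lemma 9.** *Let $\ell\ge\ell_0$ and $d\le e^{\ell/2}$. Outside an event of probability at most $2e^{-\ell}+\mathbb P(K>e^{\ell/40})$, for all $s,t\in[0,1]$ and all $i$,*

$$
\lambda_i(\theta_t)\le e^{\ell/4},\qquad |\rho_t|_\infty\le V,\qquad |\xi_t-\xi_s|_\infty\le V\sqrt{\max\{|t-s|,\delta\}} .
$$

*Proof.* We intersect three events. The first is $\{K\le e^{\ell/40}\}$.

The second is $\{\int_0^1\exp(|\rho_t|_\infty^2/4)\,dt\le e^{2\ell}\}$. By stationarity the integral has mean at most $\sqrt2\,d$, so this event fails with probability at most $e^{-\ell}$. On it, Jensen's inequality shows that the average of $|\rho|_\infty$ over any subinterval of length at least $\delta$ is at most $\sqrt{12\ell}\le4\sqrt\ell$.

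The third is that

$$
\sup_{0\le u\le r\delta}|W_j(k\delta+u)-W_j(k\delta)|\le4\sqrt{\ell r\delta}
$$

for all $j$, all integers $0\le k\le e^\ell$ and all integers $1\le r\le e^\ell+1$. Each of these inequalities fails with probability at most $2e^{-8\ell}$, so the event fails with probability at most $e^{-\ell}$. Comparing $W_s$ and $W_t$ with the value at the last grid point before both gives

$$
|W_t-W_s|_\infty\le14\sqrt{\ell\max\{|t-s|,\delta\}} . \tag{12}
$$

Now suppose that $\lambda_i(\theta_t)\ge R:=e^{\ell/4}$ for some $i$ and $t$. Take a subinterval of $[0,1]$ that contains $t$ and has length $1/(4R\sqrt\ell)\ge\delta$. On it the position moves by at most $1/R$ in the sup norm, so $\lambda_i\ge R/2$ by (4). Then

$$
K_i^{8/7}\ge\frac{e^{\ell/28}}{9\sqrt\ell}>e^{\ell/35}
$$

for large $\ell_0$. This contradicts $K\le e^{\ell/40}$ and proves the first bound.

Let $\bar\rho=\max_{t\le1}|\rho_t|_\infty$. Every time is within $\delta$ of a time at which $|\rho|_\infty\le4\sqrt\ell$. By (1), (12) and $|U_i|\le\lambda_i$,

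$$
\bar\rho\le4\sqrt\ell+\delta(e^{\ell/4}+\bar\rho)+20\sqrt{\ell\delta}.
$$

Hence $\bar\rho\le5\sqrt\ell$, which gives the second bound. Together with (12), it also gives the third. ∎

**Lemma 10.** *Let $I$ be an interval with left end $t'$. Suppose that on $I$ we have $\lambda_i(\theta_t)\le\Lambda$, $|\rho_t|_\infty\le V$ and $|\xi_t-\xi_{t'}|_\infty\le w\le V$. Then $t\mapsto U_i(\theta_t)$ is uniformly within*

$$
\Lambda^2w|I|+\Lambda^3Vw|I|^2+\Lambda^4V^3|I|^3
$$

*of a quadratic polynomial on $I$.*

*Proof.* Put $\zeta_t=\xi_t-\xi_{t'}$ and $v=\rho-\zeta$. Then $\dot v=-\nabla U(\theta)$ and $|v|_\infty\le2V$. Summing over repeated indices, define

$$
y_0=U_i,\qquad y_1=U_{ij}v_j,\qquad y_2=U_{ijk}v_jv_k-U_{ij}U_j .
$$

These functions are continuously differentiable in $t$, with

$$
\begin{gathered}
\dot y_0=y_1+U_{ij}\zeta_j,\qquad \dot y_1=y_2+U_{ijk}v_j\zeta_k,\\
\dot y_2=U_{ijkl}v_jv_k\rho_l-U_{ijk}(2v_j+\rho_j)U_k-U_{ij}U_{jk}\rho_k .
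\end{gathered}
$$

By (5), $|\dot y_0-y_1|\le\Lambda^2w$, $|\dot y_1-y_2|\le2\Lambda^3Vw$ and $|\dot y_2|\le5\Lambda^4V^3$. Integrate from $t'$ and compare $y_0$ with $y_0(t')+y_1(t')(t-t')+\frac12y_2(t')(t-t')^2$. ∎

### A.5 Proof of Corollary 4

Only the gap needs proof, since the cost then follows from Theorem 3 and (6). The argument is a short version of $L^2$ hypocoercivity [9, 14].

Let $A=\Delta-\nabla U\cdot\nabla$ and $u\in C_c^\infty$. The Poincaré inequality and the identity $\|\nabla u\|^2=-\langle u-\pi(u),Au\rangle$ give $\|\nabla u\|\le\sqrt{C_P}\,\|Au\|$. Integration by parts gives Bochner's identity

$$
\|Au\|^2=\|\nabla^2u\|^2+\int\nabla u\cdot\nabla^2U\,\nabla u\,d\pi .
$$

With (7), it yields $\|\nabla^2u\|^2\le B\|Au\|^2$.

Put $\phi=\rho\cdot\nabla u$ and $\psi=\rho\cdot\nabla^2u\,\rho-\nabla U\cdot\nabla u$. Under $\mu$, the conditional mean of $\psi$ given $\theta$ is $Au$, and that of $\phi$ is $0$. Moreover

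$$
\|\phi\|=\|\nabla u\|,\qquad \|\psi\|^2=\|Au\|^2+2\|\nabla^2u\|^2\le(1+2B)\|Au\|^2 .
$$

Let $f\in L^2(\pi)$ have mean zero. Since $\psi$ is even in $\rho$, reversal gives

$$
\langle f,Au\rangle=\mathbb E\big[(f(\theta_0)-f(\theta_\tau))\,\psi(z_0)\big]+\mathbb E\big[f(\theta_0)\,\psi(z_\tau)\big].
$$

The first term is at most $\sqrt{2\mathcal D_0(f)}\,\|\psi\|$. By Itô's formula, $\phi(z_t)$ has drift $\psi-\gamma\phi$. Since $\tau$ is uniform, the second term equals

$$
\frac1T\,\mathbb E\Big[f(\theta_0)\Big(\phi(z_T)+\gamma\int_0^T\phi(z_t)\,dt\Big)\Big]
\le\frac2T\|f\|\,\|\nabla u\|\le\tfrac12\|f\|\,\|Au\| .
$$

The functions $Au$ are dense among mean-zero functions in $L^2(\pi)$. To see this, let $g\in L^2(\pi)$ be orthogonal to all of them. By elliptic regularity, $g\in H^1_{\rm loc}$ and $\nabla\cdot(e^{-U}\nabla g)=0$. For every cutoff $\chi$ we then have $\int\chi^2|\nabla g|^2d\pi\le4\int g^2|\nabla\chi|^2d\pi$, so $g$ is constant.

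Letting $Au\to f$ gives $\frac12\|f\|\le\sqrt{2(1+2B)\mathcal D_0(f)}$, which is the stated gap. ∎

### A.6 Proofs related to the many-funnel target

Constants may now depend on $a$. In one block, $x=\sigma(\omega)y$, where $\sigma^2=(1+e^{-\omega})^{-1}$ and $y$ is standard normal and independent of $\omega$. The density of $\omega$ is proportional to

$$
e^{a\omega/2}(1+e^\omega)^{-(a+2)/2}. \tag{13}
$$

*Proof of Theorem 5.* Let $\Delta$ be the energy error of one block after one leapfrog step of size $\epsilon\le1$, started from stationarity. We first show that

$$
\Pr(\Delta\ge2)\ge c\,\epsilon^a. \tag{14}
$$

For a constant $R\ge8$, consider the event

$$
r:=\epsilon e^{-\omega/2}\in[R,2R],\qquad xe^{-\omega/2}\in[1,2],\qquad |\rho_\omega|,|\rho_x|\le1 .
$$

By (13), it has probability at least $c(\epsilon/R)^a$. On it, $\partial_\omega\Psi$ is bounded, so the new position $(\omega',x')$ satisfies $|\omega'-\omega|\le C$, with $C$ independent of $R$. Also $x'=x+\epsilon\rho_x-\frac12\epsilon^2(1+e^{-\omega})x$, so

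$$
|x'|e^{-\omega/2}\ge r^2/2-r-2\ge R^2/4 .
$$

The function $\Psi_0$ is Lipschitz, and the remaining terms of the initial energy are bounded. Thus $\Delta\ge e^{-C}R^4/32-C$. Fixing $R$ large proves (14).

Leapfrog preserves volume, so $\mathrm Ee^{-\Delta}=1$. Therefore

$$
1-\mathrm Ee^{-\Delta/2}=\tfrac12\mathrm E\big(1-e^{-\Delta/2}\big)^2\ge c\,\epsilon^a .
$$

The blocks are independent, so the total energy error satisfies $\mathrm Ee^{-\Delta H/2}\le e^{-cd\epsilon^a}$. The same holds for a backward step.

If the search accepts $\epsilon$, then $e^{-\Delta H}\ge a_{\min}$ for one of these two steps. By Markov's inequality, this has probability at most $2a_{\min}^{-1/2}e^{-cd\epsilon^a}$. Summing over the values $\epsilon=2^{-k}h\ge ud^{-1/a}$ gives the stated probability.

When all these values are rejected, the search must cross a coarse step using a smaller fine step. That takes at least $hd^{1/a}/u$ gradients. ∎

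*Proof of Theorem 6.* Both conditions in (7) pass to products with the same constants, so we check them for one block.

**Step 1: the Poincaré inequality.** Since $\sigma\le1$, the Gaussian Poincaré inequality gives $\operatorname{Var}(u\mid\omega)\le\mathrm E[(\partial_xu)^2\mid\omega]$. Let $\bar u(\omega)=\mathrm E[u\mid\omega]$. Since $|\sigma'|\le1$,

$$
\bar u'(\omega)^2=\big(\mathrm E[\partial_\omega u+\sigma'y\,\partial_xu\mid\omega]\big)^2\le2\,\mathrm E\big[|\nabla u|^2\mid\omega\big].
$$

The law (13) is log-concave, so it satisfies a Poincaré inequality [4]. The decomposition $\operatorname{Var}u=\mathrm E\operatorname{Var}(u\mid\omega)+\operatorname{Var}\bar u$ now gives a constant $C_P$ depending only on $a$.

**Step 2: the curvature condition.** The function $\Psi_0$ is convex and $e^{-\omega}\sigma^2=1-\sigma^2$. For $Y=(Y_\omega,Y_x)$, it follows that

$$
Y\cdot\nabla^2\Psi\,Y\ge e^{-\omega}\big[(Y_x-xY_\omega)^2-\tfrac12x^2Y_\omega^2\big]\ge-\tfrac12(1-\sigma^2)\,y^2Y_\omega^2 .
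$$

Gaussian integration by parts gives $\mathrm E[y^2g^2]=\mathrm E[g^2]+2\,\mathrm E[ygg']$, and hence $\mathrm E[y^2g^2]\le2\,\mathrm E[g^2]+4\,\mathrm E[g'^2]$. Apply this to $Y_\omega$ for fixed $\omega$, using $\partial_y=\sigma\partial_x$ and $\sigma^2(1-\sigma^2)\le\frac14$. We obtain (7) with $\kappa=\frac12$ and $b=1$. Corollary 4 now gives $T$ and $\Gamma$ depending only on $a$.

**Step 3: frequency bounds.** For both coordinates of a block, take

$$
\lambda=C_a\,\Omega J^2,\qquad \Omega=1+e^{-\omega/2},\qquad J=1+\Omega|x| .
$$

Every partial derivative of $\Psi$ of order $k\in\{1,2,3,4\}$ is bounded by $C(\Omega J^2)^k$. So (5) and $\lambda\ge1/T$ hold for large $C_a$. Almost everywhere, $|\partial_\omega\log\lambda|\le\frac32$ and $|\partial_x\log\lambda|\le2\Omega$. The gradient of $1/\lambda$ therefore has $\ell^1$ norm at most $4/C_a$, which gives (4) when $C_a\ge4$.

**Step 4: moments.** Since $\Omega\sigma\le\sqrt2$, the variable $J$ has moments of all orders. By (13), $\Omega$ has moments of every order below $a$. Since $|\partial_\omega\log\Omega|\le\frac12$, along the diffusion we have

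$$
K_i\le C_aT\,\Omega(\omega_0)\,\exp\Big(\frac12\int_0^T|\rho_\omega|\,dt\Big)\Big(\frac1T\int_0^TJ^{16/7}dt\Big)^{7/8}.
$$

By Jensen's inequality and stationarity, the last two factors have moments of all orders. Hölder's inequality then bounds $\mathbb EK_i^p$ by a constant depending only on $a$ and $p$, for $p<a$. For $p\le1$ we have $\mathbb EK^p\le\sum_i\mathbb EK_i^p$. So we may take $\mathcal K=C_{a,p}\,d^{1/p}$, and Theorem 3 gives the cost. ∎
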